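# How Much Does the Loss Matter Once the Noise Is Optimized? Sharp Bounds for Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-based model can be learnt by classifying data points against noise points. This requires a classification loss and a noise distribution. For a given noise, the logistic loss is known to minimize the asymptotic error, and other losses can be infinitely worse. We ask how much of this advantage survives when each loss is paired with its own best noise. For the loss corresponding to Importance Sampling, the error in the energy parameters is at most $1+1/(4\nu(1+\nu))$ times that of the logistic loss, where $\nu$ is the noise-data ratio. This is $9/8$ for a balanced task. When the ratio is also optimized under a fixed sample budget, we prove that *every convex loss* in the Bregman family is within a factor $27/16$ of the logistic loss, for every model and in every dimension. Both bounds are sharp, and Importance Sampling is a worst case among convex losses. Without convexity the sharp factor is $4$, which is already guaranteed by setting the noise equal to the data.

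## 1 Introduction

Many self-supervised methods learn about a distribution by telling its samples apart from artificial ones. Noise-Contrastive Estimation (NCE) turns this idea into an estimator for unnormalized models (Gutmann and Hyvärinen, 2012). The design of the classification task can then be judged by the error of the estimator.

Chehab, Gramfort and Hyvärinen (2023) describe this design by four hyperparameters: the loss, the noise distribution, the noise-data ratio and the sample budget. They settle the loss first, because the logistic loss is optimal whatever the other three are (Uehara et al., 2018). They then optimize the noise for that loss.

There are nevertheless reasons to use other losses. The Importance Sampling loss gives Monte Carlo maximum likelihood (Geyer, 1994), whose population target does not depend on the noise even when the model is wrong. The exponential loss has been advocated for its optimization landscape (Liu et al., 2022). With a fixed noise, the statistical cost of changing the loss can be infinite. But a user who changes the loss can change the noise too.

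In this work, we determine how far a good noise can compensate for a suboptimal loss. We call the *price* of a loss the largest possible ratio, over all models, between its error and that of the logistic loss, each with its own best noise and noise proportion. Our findings are the following:

- The price of Importance Sampling is exactly $27/16$. If the noise proportion is held at 50%, the corresponding factor is exactly $9/8$.
- No convex loss has a higher price than Importance Sampling. A noise achieving this guarantee is the data density times a clipped function of the Fisher score.
- Non-convex losses have prices arbitrarily close to the trivial bound $4$. Only the logistic loss has price $1$.

These results concern asymptotic errors, and the noise distributions depend on the true parameter. They describe what noise design can achieve in principle.

Section 2 recalls the framework. Section 3 treats Importance Sampling, and Section 4 treats general losses. Section 5 evaluates the bounds on Gaussian models. Section 6 discusses limitations and related work, and Section 7 concludes. All proofs are in the appendices.

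## 2 Background on Noise-Contrastive Estimation

### 2.1 Choosing a Loss and a Noise

Consider an unnormalized model $p_\beta(x)=\tilde p(x;\theta)e^{-c}$ with $\beta=(\theta,c)\in\mathbb R^{d+1}$, and data density $p_d=p_{\beta^*}$. The symbol $\mathbb E$ denotes expectation under $p_d$, and $|\cdot|$ is the Euclidean norm. The generalized score is

$$s(x)=\nabla_\beta\log p_\beta(x)\big|_{\beta^*}=\big(\nabla_\theta\log\tilde p(x;\theta^*),\,-1\big).$$

Throughout, a *model* is assumed to have a finite, invertible Fisher information $\mathcal J=\mathrm{Var}\,\nabla_\theta\log \tilde p(x;\theta^*)$. Equivalently, $I=\mathbb E[ss^\top]$ is finite and invertible.

We draw $T_d$ data points and $T_n=\nu T_d$ noise points, all independently. The noise density $p_n$ has the same support as $p_d$. Both $p_n$ and $\nu$ are encoded in one positive integrable function,

$$\rho(x)=\frac{\nu p_n(x)}{p_d(x)},\qquad \mathbb E\rho=\nu,$$

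which we call the *design*.

A Bregman loss is indexed by a function $\phi\in C^2(0,\infty)$ with $\phi''>0$ (Pihlaja et al., 2010; Gutmann and Hirayama, 2011). In the convention of Chehab, Gramfort and Hyvärinen (2023), the estimator minimizes the sample version of

$$\nu\,\mathbb E_{p_n}\big[S_0(e^{F})\big]-\mathbb E\big[S_1(e^{F})\big],\qquad F=\log\frac{p_\beta}{\nu p_n},$$

where $S_0(r)=r\phi'(r)-\phi(r)$ and $S_1(r)=\phi'(r)$. The loss affects the error only through its reweighting function

$$w(\rho)=r\phi''(r)\quad\text{at } r=1/\rho ,$$

and positive multiples of $w$ give the same estimator.

**Convex losses.** We call the loss *convex* if $S_0(e^F)$ and $-S_1(e^F)$ are both convex in the logit $F$. This makes training a convex problem for exponential families. The two derivatives in $F$ are $w(\rho)/\rho$ and $-w(\rho)$, with $\rho=e^{-F}$. Hence the loss is convex if and only if

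$$w(\rho)\ \text{is nondecreasing}\quad\text{and}\quad w(\rho)/\rho\ \text{is nonincreasing}.\tag{1}$$

See Reid and Williamson (2010) for general criteria of this kind. The first four losses in Table 1 are convex.

*Table 1: Bregman losses and the prices proved in this paper.*

| Loss | $\phi(r)$ | $w(\rho)$ | Price |
|---|---|---|---|
| JS (logistic) | $r\log r-(1+r)\log\frac{1+r}{2}$ | $\rho/(1+\rho)$ | $1$ |
| $H^2$ (exponential) | $(1-\sqrt r)^2$ | $\sqrt\rho/2$ | at most $7/6$ |
| revKL (Reverse Importance Sampling) | $-\log r$ | $\rho$ | less than $1.44$ |
| KL (Importance Sampling) | $r\log r$ | $1$ | exactly $27/16$ |
| Power, $K>0$ | $r^{K+1}/(K(K+1))$ | $\rho^{-K}$ | tends to $4$ as $K\to\infty$ |

### 2.2 Measuring the Estimation Error

Under the usual regularity conditions for M-estimators, $\sqrt{T_d}(\hat\beta-\beta^*)$ is asymptotically normal with covariance (Pihlaja et al., 2010, Theorem 3)

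$$\Sigma=I_w^{-1}\big(I_v-(1+1/\nu)\,m_wm_w^\top\big)I_w^{-1},\tag{2}$$

where

$$m_w=\mathbb E[w(\rho)s],\qquad I_w=\mathbb E[w(\rho)ss^\top],\qquad I_v=\mathbb E[w(\rho)^2(1+1/\rho)ss^\top].$$

We measure the error in $\theta$ and treat $c$ as a nuisance parameter. Fix a nonzero positive semidefinite matrix $M$, and define

$$\mathcal E_\phi(\rho)=(1+\nu)\,\mathrm{tr}(M\Sigma_{\theta\theta}),\tag{3}$$

with $\mathcal E_\phi(\rho)=\infty$ if an integral above diverges. With a budget of $T=T_d+T_n$ points, the asymptotic error is $\mathcal E_\phi(\rho)/T$. Taking $M=\mathrm{Id}$ gives the mean-squared error. Taking $M=\mathcal J/2$ gives the Kullback-Leibler error of the renormalized model.

All our theorems are statements about (3). Unless stated otherwise, we scale $M$ so that $\mathrm{tr}(M\mathcal J^{-1})=1$. An error of $1$ is then the Cramér-Rao bound for $T$ data points.

### 2.3 Minimizing the Estimation Error

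**Fixed noise, best loss.** For every design, $\mathcal E_{\rm JS}(\rho)\le\mathcal E_\phi(\rho)$ (Uehara et al., 2018, Theorem 3; Riou-Durand and Chopin, 2018, Theorem 5, for the KL loss). There is no reverse inequality. When estimating the mean of $\mathcal N(0,1)$ with noise $\mathcal N(0,1/2)$, the logistic error is finite and the KL error is infinite.

**Noise equal to the data.** If $p_n=p_d$, all losses have the same error (Pihlaja et al., 2010, Corollary 1). It equals $(1+\nu)^2/\nu$, whose minimum is $4$.

**Each loss with its best noise.** This is the comparison studied here. Define

$$\mathcal E^*_\phi(\nu)=\inf_{\mathbb E\rho=\nu}\mathcal E_\phi(\rho),\qquad \mathcal E^*_\phi=\inf_{\nu>0}\mathcal E^*_\phi(\nu),\qquad \mathcal P(\phi)=\sup\frac{\mathcal E^*_\phi}{\mathcal E^*_{\rm JS}}.$$

The supremum defining the price $\mathcal P(\phi)$ is over all models, of any dimension, and all $M$. No error is below $1$, so the two facts above give $1\le\mathcal P(\phi)\le4$.

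## 3 Theoretical Results for Importance Sampling

We begin with the KL loss, whose optimal noise is known. Let

$$f(x)=M^{1/2}\mathcal J^{-1}\big(\nabla_\theta\log\tilde p(x;\theta^*)-\mathbb E\nabla_\theta\log\tilde p(\cdot\,;\theta^*)\big),\qquad m=\mathbb E|f| .$$

Then $\mathbb E|f|^2=1$ and $0<m\le1$. As in Pihlaja et al. (2010, Theorem 4), the optimal noise is $p_n\propto p_d|f|$, which gives

$$\mathcal E^*_{\rm KL}(\nu)=(1+\nu)\Big(1+\frac{m^2}{\nu}\Big),\qquad \mathcal E^*_{\rm KL}=(1+m)^2.\tag{4}$$

The same number $m$ limits what any other loss can achieve.

**Theorem 1 (Importance Sampling, fixed noise proportion).** *For every model, loss $\phi$ and ratio $\nu>0$,*

$$\mathcal E_\phi^*(\nu)\ \ge\ \frac{(1+\nu)^2}{1+\nu-m^2}.\tag{5}$$

*Consequently,*

$$\frac{\mathcal E^*_{\rm KL}(\nu)}{\mathcal E^*_{\rm JS}(\nu)}\ \le\ 1+\frac{m^2(1-m^2)}{\nu(1+\nu)}\ \le\ 1+\frac1{4\nu(1+\nu)}.\tag{6}$$

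*For every $\nu$, the last expression is the supremum of the ratio over one-parameter exponential families with a bounded sufficient statistic.*

The proof is in Appendix B. With its best noise, Importance Sampling loses at most 12.5% at $\nu=1$, and less than 1% at $\nu=5$.

Note that $1-m^2=\mathrm{Var}\,|f|$. This is the type of quantity that measures the gain of the optimal noise in the all-noise limit (Chehab, Gramfort and Hyvärinen, 2023, Theorem 2). Inequality (5) shows that it also bounds the gain at every finite ratio, for every loss.

The bound (6) diverges as $\nu\to0$, and the logistic loss may well prefer a small $\nu$. Theorem 1 therefore does not yet determine the price.

## 4 Theoretical Results for any Classification Loss

### 4.1 Convex Losses

For a general loss, changing the noise also changes the weights $w(\rho)$ in the estimating equation, and we have no analogue of (4). We can still determine the worst case exactly. This is our main result.

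**Theorem 2 (Price of a convex loss).** *Let $\phi$ be a convex loss. There are constants $b\in[\frac18,\frac12]$ and $B\in(b,\infty]$, depending only on $\phi$, with the following property. For every model and every $M$, there is a matrix $C\in\mathbb R^{(d+1)\times d}$ such that the design*

$$\frac{\nu p_n(x)}{p_d(x)}=\min\Big\{B,\ b+(1+b)\big(|C^\top s(x)|-1\big)_+\Big\}\tag{7}$$

*satisfies*

$$\mathcal E_\phi(\rho)\ \le\ \frac{27}{16}\,\mathcal E^*_{\rm JS}.$$

*The constant is sharp:*

$$\max_{\phi\ \text{convex loss}}\mathcal P(\phi)=\mathcal P(\phi_{\rm KL})=\frac{27}{16}.$$

The design (7) keeps the density ratio $p_d/(\nu p_n)$ at most $8$, and the one constructed in the proof has $\frac18\le\nu\le2$. No moment of the score beyond the second is needed.

The proof, in Appendix C, has two parts. The first uses one function $C^\top s$ both to build a design for $\phi$ and to certify a lower bound for all competing losses and designs. This reduces the theorem to an inequality in one real variable, in which the model no longer appears. The second part derives that inequality from (1).

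The same reduction gives better constants for particular losses.

**Proposition 3 (Exponential and reverse KL losses).** *We have $\mathcal P(\phi_{H^2})\le 7/6$ and $\mathcal P(\phi_{\rm revKL})\le 3456/2401<1.44$.*

We do not claim that these two constants are sharp.

### 4.2 The Two Extremes

Convexity is usually required for computational reasons. The next theorem shows that it also matters statistically: without it, optimizing the noise can be almost useless.

**Theorem 4 (Non-convex losses).** *Let $\phi_K$ be the power loss of Table 1. Consider a model in which no nonzero linear combination of the coordinates of $s$ vanishes with positive probability. Then $\mathcal E^*_{\phi_K}\to4$ as $K\to\infty$. Moreover $\mathcal P(\phi_K)\to4$, so the supremum of the price over all Bregman losses is $4$.*

For these losses and models, the conventional design $p_n=p_d$, $\nu=1$ becomes optimal in the limit. At the other extreme, noise design can never fully replace the logistic loss.

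**Proposition 5 (Losses of price one).** *We have $\mathcal P(\phi)=1$ if and only if $w(\rho)$ is a positive multiple of $\rho/(1+\rho)$.*

Both results are proved in Appendix D.

## 5 Examples: Gaussian Models

We evaluate Theorem 1 on the three Gaussian models of Chehab, Gramfort and Hyvärinen (2023), treated as unnormalized. The data are standard Gaussian and $\nu=1$. The entries follow from (4) and (5).

*Table 2: Errors at 50% noise, relative to the Cramér-Rao bound for $T$ data points.*

| Parameter | $f$ | $m^2$ | $p_n=p_d$, any loss | KL, best noise | Lower bound, any loss and noise |
|---|---|---|---|---|---|
| Mean | $x$ | $2/\pi$ | 4 | 3.27 | 2.93 |
| Variance | $(x^2-1)/\sqrt2$ | $4/(\pi e)$ | 4 | 2.94 | 2.61 |
| Correlation | $x_1x_2$ | $4/\pi^2$ | 4 | 2.81 | 2.51 |

In each case, Importance Sampling with its closed-form noise obtains more than two thirds of the largest possible improvement over $p_n=p_d$.

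## 6 Discussion

### 6.1 Scope of the Results

**Where the logistic loss gains.** In the models that approach the factor $27/16$, three quarters of the Fisher information is carried by a rare event. The logistic loss can rely on that event alone, using a vanishing proportion of noise. The KL loss weights all points equally, so it must also cover the rest of the space with noise.

**Limitations.** Our designs depend on $\theta^*$, and we count samples without charging for the difficulty of drawing them. When the available noise is poor, the logistic loss keeps its unbounded advantage. We also assume independent samples and a well-specified model whose normalization is estimated. Criteria that include the error in $\hat c$ are not covered.

### 6.2 Further Related Work

**Comparing losses.** The optimality of the logistic weights for a normalization constant goes back to Bennett (1976) and Meng and Wong (1996). Martino (2026) reviews the connections with NCE, and Ryu et al. (2024) give finite-sample guarantees across the family. Losses are known to become equivalent when $p_n=p_d$ and in some limits. Riou-Durand and Chopin (2018) show this for KL and JS with infinitely many noise points. Chehab, Hyvärinen and Risteski (2023) show it for KL, reverse KL and JS when a normalization constant is estimated by infinitely fine annealing. To our knowledge, sharp worst-case comparisons between separately optimized losses have not been given before.

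**Optimizing the noise.** The closest works are Pihlaja et al. (2010), for the KL loss, and Chehab, Gramfort and Hyvärinen (2022, 2023), for the logistic loss. In rare-event classification, Wang et al. (2021) optimize negative sampling for a weighted estimator and show that a likelihood-based estimator improves on it.

**Proof techniques.** Certifying a design by a linear combination of the regressors is a classical idea in optimal design (Elfving, 1952). The constant in (6) is the Kantorovich constant of the interval $[1,1+1/\nu]$, which also measures the cost of approximate weights in a weighted mean (Tukey, 1948).

## 7 Conclusion

We compared the Bregman losses of NCE when each is used with its own best noise. The possibly infinite advantage of the logistic loss then shrinks to at most $27/16$ against any convex loss, and to $9/8$ against Importance Sampling in a balanced task. Neither constant can be improved. Over non-convex losses, no guarantee better than the trivial factor $4$ is possible.

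## Appendix A. Rewriting the Estimation Error

For $\mathbb R^d$-valued functions, write $\langle g,h\rangle=\mathbb E[g^\top h]$ and $\|g\|_p=(\mathbb E|g|^p)^{1/p}$. Let $\Lambda\in\mathbb R^{(d+1)\times d}$ be $M^{1/2}$ with a row of zeros appended.

### A.1 Influence functions

The last coordinate of $s$ is $-1$, so $m_w=-I_we_{d+1}$ and $\Lambda^\top I_w^{-1}m_w=0$. For a design with finite error, (2) and (3) therefore give

$$\mathcal E_\phi(\rho)=(1+\nu)\,\mathbb E\Big[|\psi|^2\Big(1+\frac1\rho\Big)\Big],\qquad \psi=w(\rho)\,\Lambda^\top I_w^{-1}s .\tag{8}$$

We call $\psi$ the influence function of $(\phi,\rho)$.

Let $V=\{C^\top s: C\in\mathbb R^{(d+1)\times d}\}$, a finite-dimensional subspace of $L^2$. Block inversion gives $f=\Lambda^\top I^{-1}s\in V$. For $h=C^\top s$, both $\langle\psi,h\rangle$ and $\langle f,h\rangle$ equal $\mathrm{tr}(C^\top\Lambda)$. Hence

$$\langle\psi,h\rangle=\langle f,h\rangle\qquad\text{for all }h\in V.\tag{9}$$

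Because $I_w$ is invertible, $\psi$ is the *only* function of the form $w(\rho)h$, with $h\in V$, that satisfies (9). In particular, $\psi=f$ whenever $w(\rho)$ is constant. Taking $h=f$ in (9) gives $\langle\psi,f\rangle=1$, and so $\|\psi\|_2\ge1$.

### A.2 A lower bound for every loss

By the Cauchy-Schwarz inequality, $\|\psi\|_1^2\le\nu\,\mathbb E[|\psi|^2/\rho]$. A second application gives

$$\mathcal E_\phi(\rho)\ \ge\ (1+\nu)\big(\|\psi\|_2^2+\|\psi\|_1^2/\nu\big)\ \ge\ \big(\|\psi\|_2+\|\psi\|_1\big)^2.\tag{10}$$

**Lemma 6 (Certificate).** *If $h\in V$ and $\mathbb E(|h|-1)_+^2\le1$, then $\mathcal E^*_\phi\ge\langle f,h\rangle^2$ for every loss $\phi$.*

*Proof.* For any design with finite error, (9) gives

$$|\langle f,h\rangle|=|\langle\psi,h\rangle|\le\mathbb E\big[|\psi|\,\big(1+(|h|-1)_+\big)\big]\le\|\psi\|_1+\|\psi\|_2 .$$

Now apply (10). ∎

### A.3 Symmetric models

Our extremal examples have the form $\tilde p(x;\theta)=e^{\theta t(x)}$ on $[-1,1]$, with $\theta^*=0$ and $t$ bounded and odd. For an even design, $I_w$ is diagonal. With $M=1$, we get $\psi=w(\rho)t/\mathbb E[w(\rho)t^2]$, and (8) becomes

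$$\mathcal E_{\rm JS}(\rho)=\frac{1+\nu}{\mathbb E\big[t^2\rho/(1+\rho)\big]}.\tag{11}$$

## Appendix B. Proof of Theorem 1

**1. Error of Importance Sampling.** For the KL loss, $\psi=f$ for every design. The first inequality in (10) shows that its error is at least $(1+\nu)(1+m^2/\nu)$. The designs $\rho=\nu(|f|+\epsilon)/(m+\epsilon)$ approach this value as $\epsilon\to0$. Minimizing over $\nu$ gives $\nu=m$. This proves (4).

**2. Lower bound.** Let $u=f/|f|$, with $u=0$ where $f=0$, and let $\alpha=m/(1+\nu)$. Then $\|f-\alpha u\|_2^2\le1-2\alpha m+\alpha^2$. Any influence function satisfies

$$1=\langle\psi,f\rangle\le\|\psi\|_2\,\|f-\alpha u\|_2+\alpha\|\psi\|_1 .$$

By the Cauchy-Schwarz inequality in $\mathbb R^2$,

$$1\le\Big(\|\psi\|_2^2+\frac{\|\psi\|_1^2}{\nu}\Big)\big(1-2\alpha m+(1+\nu)\alpha^2\big)=\Big(\|\psi\|_2^2+\frac{\|\psi\|_1^2}{\nu}\Big)\Big(1-\frac{m^2}{1+\nu}\Big).$$

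Together with (10), this proves (5). Dividing (4) by (5) gives (6), since

$$(\nu+m^2)(1+\nu-m^2)=\nu(1+\nu)+m^2(1-m^2).$$

**3. Sharpness.** Fix $a\in(0,1)$ and $\nu>0$. Take the symmetric model with $|t(x)|=a$ for $|x|>\epsilon$ and $|t(x)|=H$ for $0<|x|\le\epsilon$, where $(1-\epsilon)a^2+\epsilon H^2=1$. Then $\mathcal J=M=1$ and $f=t$. As $\epsilon\to0$, we have $m=(1-\epsilon)a+\epsilon H\to a$.

For small $\epsilon$, set $\rho=\epsilon^{-1/2}$ on $\{|x|\le\epsilon\}$ and $\rho=(\nu-\sqrt\epsilon)/(1-\epsilon)$ elsewhere. Then $\mathbb E\rho=\nu$, and (11) gives

$$\mathcal E_{\rm JS}(\rho)\ \longrightarrow\ \frac{1+\nu}{1-a^2+a^2\nu/(1+\nu)}=\frac{(1+\nu)^2}{1+\nu-a^2}.\tag{12}$$

Thus the first inequality in (6) becomes an equality in the limit. Taking $a^2=1/2$ makes the second one tight as well. ∎

## Appendix C. Proofs for Convex Losses

### C.1 From a scalar inequality to a noise distribution

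**Lemma 7 (Reduction).** *Suppose that $w$ is nondecreasing. Let $v$ be a positive multiple of $w$, and put*

$$\gamma(\rho)=2v(\rho)-v(\rho)^2(1+1/\rho).$$

*Suppose that $A>0$ and $0<b<B\le\infty$ satisfy*

$$\gamma(\rho)\ge A\,\frac{\rho-b}{1+\rho}\quad\text{for } b\le\rho<B,\qquad\qquad \gamma(B)\ge A\quad\text{if }B<\infty.\tag{13}$$

*Then, for every model and every $M$, some design of the form (7) has $\nu\le1+2b$ and*

$$\mathcal E_\phi(\rho)\le\frac{1+b}{A}\,\mathcal E^*_{\rm JS}.$$

*Proof.* Set $\lambda=A/(1+b)$. For $R\ge0$, define

$$\varrho(R)=\min\{B,\ b+(1+b)(R-1)_+\},\qquad \omega(R)=v(\varrho(R)).$$

The function $\omega$ is continuous and nondecreasing. It satisfies $0<v(b)\le\omega\le2$, where the upper bound follows from $\gamma(\varrho(R))\ge0$.

**1. A pointwise inequality.** We claim that, for all $R\ge0$,

$$R^2\gamma(\varrho(R))-\lambda\big(1+\varrho(R)\big)\ \ge\ A\big[(R-1)_+^2-1\big].\tag{14}$$

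There are three cases.

- If $R\le1$, then $\varrho=b$. The left side is at least $-\lambda(1+b)=-A$.
- If $R>1$ and $\varrho<B$, then $1+\varrho=(1+b)R$, and (13) gives $\gamma(\varrho)\ge A(R-1)/R$. The left side is at least $AR(R-1)-AR=A(R^2-2R)$.
- If $\varrho=B$, then $R>1$ and $1+\varrho\le(1+b)R$. The left side is at least $AR^2-AR\ge A(R^2-2R)$.

**2. Choosing the matrix $C$.** Let $G(R)=\int_0^R\omega(z)z\,dz$. The function $G(R)-v(b)R^2/2$ is convex and nondecreasing, because its derivative $(\omega(R)-v(b))R$ is nonnegative and nondecreasing. Hence $y\mapsto G(|y|)$ is $v(b)$-strongly convex on $\mathbb R^d$. Its gradient is $\omega(|y|)y$, which has norm at most $2|y|$.

For $\kappa\ge0$, the functional $h\mapsto\mathbb E\,G(|h|)-\kappa\langle f,h\rangle$ is therefore finite, differentiable and strongly convex on $V$. Its unique minimizer $h_\kappa$ satisfies

$$\big\langle\omega(|h_\kappa|)h_\kappa,\ g\big\rangle=\kappa\langle f,g\rangle\qquad\text{for all }g\in V.\tag{15}$$

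We have $h_0=0$. Subtracting (15) at two values $\kappa,\kappa'$, taking $g=h_\kappa-h_{\kappa'}$ and using strong convexity gives

$$\|h_\kappa-h_{\kappa'}\|_2\le|\kappa-\kappa'|/v(b).$$

Taking $g=f$ in (15) gives $\kappa\le2\|h_\kappa\|_2$. So the function $\kappa\mapsto\|(|h_\kappa|-1)_+\|_2$ is continuous, vanishes at $0$, and is at least $\kappa/2-1$. We can therefore fix $\kappa>0$ such that $h=h_\kappa=C^\top s$ satisfies

$$\mathbb E(|h|-1)_+^2=1.\tag{16}$$

**3. Evaluating the error.** Take the design $\rho=\varrho(|h|)$, which has the form (7). By (16), $\nu\le b+(1+b)$. Since $\rho\ge b$ and $v(\rho)\le2$, all integrals in (2) are finite.

By (15), the function $v(\rho)h/\kappa$ satisfies (9). It is therefore the influence function of $(\phi,\rho)$. Put

$$N_1=\mathbb E\big[v(\rho)|h|^2\big],\qquad N_2=\mathbb E\big[v(\rho)^2|h|^2(1+1/\rho)\big].$$

Then $N_1=\kappa\langle f,h\rangle$ by (15), and $\mathcal E_\phi(\rho)=(1+\nu)N_2/\kappa^2$ by (8).

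Take the expectation of (14) at $R=|h|$. The right side has mean zero by (16), so

$$2N_1\ \ge\ N_2+\lambda(1+\nu)\ \ge\ 2\sqrt{\lambda(1+\nu)N_2}.$$

It follows that

$$\mathcal E_\phi(\rho)\le\frac{N_1^2}{\lambda\kappa^2}=\frac{\langle f,h\rangle^2}{\lambda}\le\frac{\mathcal E^*_{\rm JS}}{\lambda}.$$

The last step is Lemma 6, which applies because of (16). ∎

### C.2 Verifying the scalar inequality

**Lemma 8.** *If $w$ satisfies (1), then (13) holds for some positive multiple $v$ of $w$, some $b\in[\frac18,\frac12]$, some $B\in(b,\infty]$, and $A=\frac{16}{27}(1+b)$.*

*Proof.*

**1. Scaling the weights.** Consider the reference curve

$$q(\rho)=\frac{2\rho}{3(\rho+2)},\qquad\text{for which}\qquad 0<\frac{q(\rho)}{\rho}<\frac13,\qquad q(\rho)=\frac23-2\,\frac{q(\rho)}\rho .$$

By (1), $w(\rho)\ge w(1)\min\{1,\rho\}$, so $\inf(w/q)$ is positive and finite. Put $v=w/\inf(w/q)$, and choose points $\rho_j$ with $v(\rho_j)/q(\rho_j)\to1$. Passing to a subsequence, we may assume that $q(\rho_j)/\rho_j\to k\in[0,\frac13]$.

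By (1) again, $v(\rho)\le\max\{v(\rho_j),\ \rho\,v(\rho_j)/\rho_j\}$ for all $\rho$ and $j$. Letting $j\to\infty$ gives

$$q(\rho)\ \le\ v(\rho)\ \le\ \max\{\tfrac23-2k,\ k\rho\}\qquad\text{for all }\rho>0.\tag{17}$$

**2. Choosing the constants.** Set

$$A=\min\{\tfrac89,\ 1-k\},\qquad b=\tfrac{27}{16}A-1,\qquad v_0=\frac{2b}{1+b}=2-\frac{32}{27A}.$$

Then $A\in[\frac23,\frac89]$ and $b\in[\frac18,\frac12]$. We claim that

$$\tfrac23-2k\le v_0.\tag{18}$$

If $A=\frac89$, this holds because $v_0=\frac23$. If $A=1-k$, it is equivalent to $(\frac43+2k)(1-k)\ge\frac{32}{27}$. The left side of this inequality equals $\frac43+\frac23k(1-3k)\ge\frac43$, which proves (18).

Write $\sigma(\rho)=\rho/(1+\rho)$ and $\Gamma(y,\rho)=2y-y^2/\sigma(\rho)$, so that $\gamma(\rho)=\Gamma(v(\rho),\rho)$. As a function of $y$, $\Gamma$ increases up to $y=\sigma(\rho)$, where it equals $\sigma(\rho)$, and then decreases. Define

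$$B=\inf\{\rho\ge b:\gamma(\rho)\ge A\},\qquad\inf\emptyset=\infty .$$

Since $\gamma$ is continuous and $\gamma(b)\le\sigma(b)\le\frac13<A$, we have $B>b$. The second condition in (13) also holds by continuity. To prove the first, fix $\rho\in[b,B)$ and distinguish three cases.

**3. The case $v(\rho)\le\sigma(\rho)$.** By (17),

$$\gamma(\rho)\ge\Gamma(q(\rho),\rho)=\frac{4\rho(2\rho+5)}{9(\rho+2)^2}.$$

Subtract $A(\rho-b)/(1+\rho)$ from the right side and multiply by $\frac{27}4(1+\rho)(\rho+2)^2$. The result is

$$\begin{aligned}&3\rho(2\rho+5)(1+\rho)-4(1+b)(\rho-b)(\rho+2)^2\\&\qquad=2(1-2b)\rho^3+(1-2b)(5-2b)\rho^2+(16b^2-1)\rho+16b(1+b).\end{aligned}$$

For $b\in[\frac14,\frac12]$, all coefficients are nonnegative. For $b\in[\frac18,\frac14]$, the polynomial is at least $2\rho^2-\rho+2>0$.

**4. The case $\sigma(\rho)<v(\rho)\le v_0$.** Using $v_0=b(2-v_0)$, we obtain

$$\gamma(\rho)\ge\Gamma(v_0,\rho)=v_0(2-v_0)\,\frac{\rho-b}{\rho}\ \ge\ A\,\frac{\rho-b}{1+\rho}.$$

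The last step uses $v_0>\rho/(1+\rho)$ and $2-v_0\ge1\ge A$.

**5. The case $v(\rho)>\max\{\sigma(\rho),v_0\}$ cannot occur.** Here (17) and (18) give $\sigma(\rho)<v(\rho)\le k\rho$. Thus $k>0$ and $\rho>\rho'$, where $\rho'=1/k-1\ge2$. At this point,

$$\sigma(\rho')=k\rho'=1-k\ge\tfrac23-2k,$$

so $v(\rho')\le\sigma(\rho')$ by (17). By continuity, $v(\rho'')=\sigma(\rho'')$ for some $\rho''\in[\rho',\rho)$. Then $\gamma(\rho'')=\sigma(\rho'')\ge1-k\ge A$. Hence $B\le\rho''<\rho$, a contradiction. ∎

### C.3 Proof of Theorem 2

Lemmas 7 and 8 give the design and the bound $(1+b)/A=27/16$.

For sharpness, take the models of Appendix B with $a=\frac12$, and let $\epsilon\to0$. By (4), $\mathcal E^*_{\rm KL}\to\frac94$. By (12), for every $\nu>0$,

$$\limsup_{\epsilon\to0}\mathcal E^*_{\rm JS}\le\frac{(1+\nu)^2}{\nu+3/4}.$$

Letting $\nu\to0$ bounds this limit superior by $\frac43$. Hence $\mathcal P(\phi_{\rm KL})\ge\frac94\cdot\frac34=\frac{27}{16}$. ∎

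### C.4 Proof of Proposition 3

We apply Lemma 7. The first condition in (13) can be written as

$$(1+\rho)\big(A-\gamma(\rho)\big)\le A(1+b).$$

**Exponential loss.** Take $v=\sqrt\rho/3$, $A=\frac89$, $b=\frac1{27}$ and $B=9$. With $y=\sqrt\rho$, we have $A-\gamma=(1-y/3)^2$, which vanishes at $B$. The function $Q(y)=(1+y^2)(1-y/3)^2$ has derivative

$$Q'(y)=-\tfrac23(1-y/3)(2y-1)(y-1).$$

Its maximum on $[\sqrt b,3]$ is therefore at $y=\sqrt b$ or $y=1$. We have $Q(1)=\frac89$ and $Q(\sqrt b)=(1+b)(1-1/\sqrt{243})^2<0.88\,(1+b)$. Both values are at most $A(1+b)$. The resulting bound is $(1+b)/A=\frac76$.

**Reverse KL loss.** Take $v=\rho/4$, $A=\frac{49}{64}$, $b=\frac5{49}$ and $B=\frac72$. Then $A-\gamma=(\frac72-\rho)^2/16$, which vanishes at $B$. On $[0,B]$, the function $(1+\rho)(\frac72-\rho)^2/16$ is largest at $\rho=\frac12$, where it equals $\frac{27}{32}=A(1+b)$. The resulting bound is $(1+b)/A=\frac{3456}{2401}$. ∎

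## Appendix D. Proofs for the Two Extremes

### D.1 Proof of Theorem 4

The design $\rho\equiv1$ gives $\mathcal E^*_{\phi_K}\le4$. For the lower bound, fix $\delta\in(0,1)$.

**1. Elements of $V$ cannot be small on a large event.** We claim that there is $c_\delta>0$ such that

$$\mathbb E\big[|h|^2\mathbf 1_S\big]\ge c_\delta\|h\|_2^2\qquad\text{whenever }h\in V\text{ and }\mathbb P(S)\ge\delta.\tag{19}$$

By summing over coordinates and rescaling, it suffices to treat scalar functions $h=\xi^\top s$ with $\|h\|_2=1$. These form a compact set.

There is $\tau>0$ such that $\mathbb P(|h|\le\tau)\le\delta/2$ for all of them. Otherwise, we could find a sequence $h_j$ with converging coefficients, and numbers $\tau_j\to0$, such that $\mathbb P(|h_j|\le\tau_j)>\delta/2$. Its limit would have norm one and vanish with probability at least $\delta/2$, contrary to the hypothesis. So (19) holds with $c_\delta=\tau^2\delta/2$.

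**2. The weights concentrate where the noise is scarce.** Take $K$ so large that $(1+\delta)^{-2K}\le\delta c_\delta$. Let $\rho$ be any design with finite error, and write its influence function as $\psi=\rho^{-K}h$ with $h\in V$.

Choose $\rho_0>0$ such that $\mathbb P(\rho\le\rho_0)\ge\delta$ and $\mathbb P(\rho\ge\rho_0)\ge1-\delta$. Then $\nu\ge(1-\delta)\rho_0$. By (19), $\|\psi\|_2^2\ge\rho_0^{-2K}c_\delta\|h\|_2^2$. Therefore

$$\mathbb E\big[|\psi|^2\mathbf 1\{\rho>(1+\delta)\rho_0\}\big]\le\big((1+\delta)\rho_0\big)^{-2K}\|h\|_2^2\le\delta\|\psi\|_2^2 .$$

**3. Bounding the error.** Using (8), $\|\psi\|_2\ge1$ and the Cauchy-Schwarz inequality,

$$\mathcal E_{\phi_K}(\rho)\ge\big(1+(1-\delta)\rho_0\big)\Big(1+\frac{1-\delta}{(1+\delta)\rho_0}\Big)\ge\Big(1+\frac{1-\delta}{\sqrt{1+\delta}}\Big)^2 .$$

This bound does not depend on the design. Letting $K\to\infty$ and then $\delta\to0$ proves that $\mathcal E^*_{\phi_K}\to4$.

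**4. Computing the price.** The symmetric model with $t(x)=x^n$, for odd $n$, satisfies the hypothesis. It has $m=\sqrt{2n+1}/(n+1)$. By the optimality of the logistic loss for each design (Section 2.3), $\mathcal E^*_{\rm JS}\le\mathcal E^*_{\rm KL}=(1+m)^2$. Hence

$$\liminf_{K\to\infty}\mathcal P(\phi_K)\ge\frac4{(1+m)^2}.$$

Letting $n\to\infty$ completes the proof, since no price exceeds $4$. ∎

### D.2 Proof of Proposition 5

A multiple of the logistic weight has price one by definition. Conversely, suppose that $\mathcal P(\phi)=1$, and fix $0<\rho_-<1<\rho_+$.

**1. A model with a known error.** Choose an even function $\rho^*$ on $[-1,1]$ taking the two values $\rho_\pm$, with $\mathbb E[(\rho^*)^2]=1$. Take the symmetric model with $|t|=1+\rho^*$. Ratios of errors do not depend on the scale of $M$, so we use $M=1$ here. Every influence function then satisfies $\mathbb E[\psi t]=1$. By (11),

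$$\mathcal E_{\rm JS}(\rho^*)=\frac{1+\mathbb E\rho^*}{\mathbb E[\rho^*(1+\rho^*)]}=1 .$$

It follows that $\mathcal E^*_\phi\le1$.

**2. A stability identity.** Let $\rho$ be a design with finite error $\mathcal E=\mathcal E_\phi(\rho)$. Put $\kappa=(1+\nu)/\mathcal E$ and $z=\kappa\psi\,\mathrm{sign}(t)$. Expanding the squares and using (8) gives

$$\mathbb E(z-\rho^*)^2+\mathbb E\frac{(z-\rho)^2}{\rho}=\frac{\kappa^2\mathcal E}{1+\nu}-2\kappa+1+\nu=(1+\nu)\Big(1-\frac1{\mathcal E}\Big).\tag{20}$$

In particular $\mathcal E\ge1$, so there are designs $\rho_j$ with errors $\mathcal E_j\to1$. Their ratios $\nu_j$ are bounded, because $\mathcal E_j\ge(1+\nu_j)/\mathbb E t^2$. Hence both terms on the left of (20) tend to zero. The first gives $z_j\to\rho^*$ in $L^2$. The second gives $\mathbb E|z_j-\rho_j|\to0$, by the Cauchy-Schwarz inequality. Along a subsequence, $z_j$ and $\rho_j$ both converge to $\rho^*$ almost surely.

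**3. Identifying the weights.** Each function $\mathrm{sign}(t)\,z_j/w(\rho_j)$ belongs to $V$, so it is affine in $t$. By continuity of $w$, these functions converge almost surely to $\mathrm{sign}(t)\,\rho^*/w(\rho^*)$. The limit is therefore affine on the four values of $t$. Being odd, it is proportional to $t$. Thus

$$\frac{(1+\rho_-)\,w(\rho_-)}{\rho_-}=\frac{(1+\rho_+)\,w(\rho_+)}{\rho_+}.$$

Since $\rho_-<1<\rho_+$ were arbitrary and $w$ is continuous, $(1+\rho)w(\rho)/\rho$ is constant. ∎
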